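# Sharp Noise Limits for Online Switched System Identification with Sliding-Window Kaczmarz Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du, Ozay and Balzano identify a switched ARX system online by assigning each sample to a candidate model, then updating that candidate with a Kaczmarz step drawn from its last $N$ samples. We study how far their two convergence theorems can be improved. We assume inputs and switching fixed in advance, independent bounded noise, regressors of comparable norm, windows with scaled condition number at most $\kappa$, and a good initialization. Let $R$ be the ratio of subsystem separation to the noise bound, and fix the number of subsystems.

Without autoregressive terms, conditioning does not affect the order of the noise floor. Under correct assignments, the limiting error covariance is within constant factors of the normalized noise variance times the identity. With high probability, the first misassignment takes time $e^{\Omega(R^2)}$. With autoregressive terms, it takes time $e^{\Omega(R^2/N)}$ once $R\gtrsim\max(\kappa,\sqrt N)$. For even $N\ge4$ and large $R$, examples with two stable subsystems match both exponents. A third example has $\kappa=O(R)$ and misassigns within $O(R^2)$ steps with probability tending to one, even from exact initialization. In particular, the published guarantee of no misassignment for all time fails under noise.

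## 1 Introduction

A switched autoregressive exogenous (SARX) system moves among several linear subsystems, and the active one is not observed. An online algorithm must label each sample and refine the corresponding parameter estimate. These tasks interact, because noise perturbs the estimates and a badly perturbed estimate causes a wrong label.

Du, Ozay and Balzano [4] give two theorems for their algorithm. The *partial convergence* theorem bounds the mean-square error when all labels are correct. Its upper and lower limits differ by a factor of order at least the fourth power of the condition number. The *local convergence* theorem states that, after a good initialization, it is likely that no label is ever wrong. It uses a two-sided assumption on the signal-to-noise ratio, which the authors propose to relax. We show that the correct form of both results depends on whether past noise enters the regressors.

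### 1.1 Prior Work

Recursive methods for switched systems include the algebraic method of [14] and the assign-and-update methods of [1, 6]. The later work [10] proves global convergence of different recursions for two subsystems under stochastic assumptions on the data.

Randomized Kaczmarz was analyzed in [13]. For a fixed noisy system, Needell [11] bounded the limiting mean-square error by $\kappa^2$ times the squared noise level; see [2, 15] for refinements. There every equation is reused indefinitely. If every sample is used once, the method is normalized LMS. Energy conservation, as in [8], then gives a covariance bound that ignores conditioning, provided the regressors are independent of the noise. A sliding window lies between these cases, since it reuses each noise value a random number of times. Replay was analyzed for Gaussian autoregressive covariates in [3]. We know of no earlier condition-free tail bound for replay with arbitrary regressors.

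Stochastic gradient methods are known to be biased on autoregressive data [9], and poorly excited LMS filters are known to drift [12]. Our autoregressive examples build on these effects and show that they attain the general upper bounds.

### 1.2 Contributions and Outline

The table summarizes our results for regressors with norms of order one. The system order is $n$, the noise has variance $\sigma^2$ and bound $n_{\max}$, and $c,C$ denote positive absolute constants.

| | No autoregression | With autoregression |
|---|---|---|
| Mean-square error due to noise | $\Theta(n\sigma^2)$ for every exciting input | $O(\kappa^2n_{\max}^2)$, attained |
| First misassignment, $R\ge C\kappa$ | $e^{\Theta(R^2)}$ | $e^{\Theta(R^2/N)}$ |
| First misassignment, $R\le c\kappa$ | $e^{\Theta(R^2)}$ | $\Theta(R^2)$ |

The times are worst cases over instances with two subsystems and order at most $N$. They are tight for even $N\ge4$, $\kappa^2\ge CN$, and $R$ large in terms of $N$.

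Section 2 formulates the problem, and Section 3 examines the existing guarantee. Section 4 describes our examples. Section 5 states the results, and Section 6 discusses their scope. Proofs are in the appendices.

## 2 Problem Formulation

### 2.1 SARX System and Algorithm

The system is
$$y_t=w_{z_t}^\top\phi_t+n_t,\qquad \phi_t=(y_{t-1},\dots,y_{t-n_a},u_{t-1},\dots,u_{t-n_c})\in\mathbb R^n,$$
where $z_t\in\{1,\dots,m\}$ and $n=n_a+n_c\ge2$. The model is *FIR* if $n_a=0$.

The algorithm of [4] keeps candidates $\hat w_1,\dots,\hat w_m$. It computes $r_i=|y_t-\hat w_i^\top\phi_t|/\|\phi_t\|$ and assigns the sample to a minimizer of
$$r_i\max\Big(1,\frac{\alpha r_i}{2(\epsilon_i^u+\nu)}\Big)^{\beta}.\tag{1}$$
Here $\alpha,\nu>0$ and $\beta\ge0$ are tuning parameters. The quantity $\epsilon_i^u$ is an estimated error bound, equal to $\infty$ for a candidate that has received no data.

Number the samples of a candidate $1,2,\dots$. Its $k$th update projects the estimate onto the solution hyperplane of sample $J_k$. Given a window length $N\ge n$, the algorithm takes $J_k=k$ for $k<N$. For $k\ge N$, it draws $J_k$ from $\{k-N+1,\dots,k\}$ with probabilities proportional to the squared regressor norms.

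### 2.2 Assumptions

The bounds below hold for every noise realization on the horizon considered.

**Assumption 1.** The inputs, switching sequence and initial estimates are deterministic. The $n_t$ are independent, with mean zero, variance $\sigma^2$ and $|n_t|\le n_{\max}$.

**Assumption 2.** We have $0<\phi_{\min}\le\|\phi_t\|\le\phi_{\max}$, and $|(w_j-w_{z_t})^\top\phi_t|\ge\psi$ for $j\ne z_t$.

**Assumption 3.** Any $N$ consecutive regressors of one subsystem satisfy $s_{\min}^2I\preceq\sum\phi\phi^\top\preceq s_{\max}^2I$, where $s_{\min}>0$.

Define
$$\delta=\frac{n_{\max}}{\phi_{\min}},\qquad \rho=\frac{\phi_{\max}^2}{\phi_{\min}^2},\qquad R=\frac{\psi}{2\phi_{\max}\delta},\qquad \kappa^2=1+(n-1)\frac{s_{\max}^2}{s_{\min}^2}.$$
In the notation of [4], $N=N_R$, $\kappa=\kappa_{\max}$, and one may take $S_{\min}=1/\delta$. Our guarantees on assignments use one more condition.

**Assumption 4.** We have $R\ge4$, and all initial errors have norm at most $R\delta/4$. Either $\beta=0$, or else $\alpha\le2$, $\nu\ge\delta$, and $\epsilon_i^u\ge\|\hat w_i-w_i\|$ until the first misassignment.

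### 2.3 Goal

The *oracle run* makes the same updates using the true labels. It agrees with the algorithm before the time $\tau$ of the first misassignment. Fix one candidate. For its $j$th sample, put $a_j=\phi_j/\|\phi_j\|$ and $\omega_j=n_j/\|\phi_j\|$. Its oracle error $\epsilon_k=\hat w-w$ satisfies
$$\epsilon_k=(I-a_{J_k}a_{J_k}^\top)\epsilon_{k-1}+\omega_{J_k}a_{J_k}.\tag{2}$$
We seek matching upper and lower bounds on $\epsilon_k$ and on $\tau$.

## 3 Drawbacks of the Existing Guarantee

For exact initialization, $\alpha=2$, $\beta=1$ and $\nu\ge\delta$, Theorem 17 of [4] implies
$$P(\tau<\infty)\le\frac{2mN}{R-2}.\tag{3}$$
There are two difficulties with this statement.

First, [4] imposes the excitation bounds on *every* set of $N$ times, which is impossible on an infinite horizon. To see this, take $v$ uniformly on a unit circle. Each regressor satisfies $|\phi_t^\top v|<s_{\min}/\sqrt N$ with probability at least $2s_{\min}/(\pi\sqrt N\phi_{\max})$. Fewer than $N$ regressors can do so at once. The horizon is therefore at most $\frac\pi2N^{3/2}\phi_{\max}/s_{\min}$. Assumption 3 keeps the part used in the convergence analysis.

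Second, the proof of Lemma 14 in [4] obtains
$$\mathbb E[\|\epsilon_k\|^2\mid\text{past}]\le(1-\kappa^{-2})\|\epsilon_{k-1}\|^2+\delta^2.$$
It deduces a supermartingale property from $\|\epsilon_{k-1}\|^2\ge\delta^2/\kappa^2$. The deduction requires $\|\epsilon_{k-1}\|^2\ge\kappa^2\delta^2$. Our examples show that this gap cannot be repaired. It does not arise in the noiseless case.

## 4 Our Examples

Each example has two subsystems, an even window length, and independent noise uniform on $\{-\sigma,\sigma\}$. Both candidates start at the true parameters. Subsystem 1 is active throughout, including the times $t\le0$ that supply the initial regressors.

Before $\tau$, candidate 2 receives no data, so its score in (1) is $r_2$. Thus, for any tuning parameters, $\tau\le t$ whenever the oracle run has $r_1>r_2$ at time $t$.

### 4.1 An FIR Example

**Example A.** Let $n_a=0$, $n_c=2$ and $\theta=1/(4R)$. The input repeats $(u_0,u_1,u_2,u_3)=(1,\theta,1,-\theta)$. At times $1,2,3,0$ modulo $4$, the regressors are
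$$(1,-\theta),\quad(\theta,1),\quad(1,\theta),\quad(-\theta,1).$$
Set $\psi=2R\sigma$ and $w_2-w_1=\frac{\psi}{1-\theta}(1,1)$.

Consecutive regressors are almost orthogonal. However, the draws can skip every second sample for a long time, leaving two almost parallel equations.

### 4.2 Two Autoregressive Examples

Let $N=2L$, $n_a=L$ and $n_c=1$. Subsystem 1 is $y_t=u_{t-1}+n_t$. The input is an impulse train,
$$u_{jL-1}=1+(-1)^jd\quad(j\in\mathbb Z),\qquad u_t=0\ \text{otherwise}.$$
Let $b_0$ be the coordinate vector of $u_{t-1}$, and $b_k$ that of $y_{t-k}$. For $t=jL+k$ with *phase* $k\in\{0,\dots,L-1\}$,
$$\phi_t=\big(1+(-1)^jd\big)b_k+\mathbf 1_{k=0}\big(1-(-1)^jd\big)b_L+\sum_{l=1}^Ln_{t-l}b_l.\tag{4}$$
Set $w_2=w_1-\Delta(\tfrac12b_0+b_1+\dots+b_{L-1}+\tfrac12b_L)$, where $\Delta\in(0,1)$ is an absolute constant fixed in Appendix D.

**Example B.** Take $d=\sqrt L\,\sigma$. The horizon $T$ is the least multiple of $L$ with $T\ge N+\sigma^{-2}$. Omit the last impulse, so that $u_{T-1}=0$.

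**Example C.** Take $L\ge2$ and $d=1/2$.

The mechanism is the same in both. After fitting sample $t-L$, the estimate carries the noise $n_{t-L}$ into its prediction of sample $t$. The same noise appears in the regressor entry $y_{t-L}$. The update multiplies the two, so the estimated coefficient of $y_{t-L}$ drifts in a fixed direction.

## 5 Theoretical Results

### 5.1 Preliminary Results

The first lemma collects standard facts from [11, 13].

**Lemma 5.** The oracle run satisfies
$$\|\epsilon_k\|^2=\|\epsilon_{k-1}\|^2-\langle a_{J_k},\epsilon_{k-1}\rangle^2+\omega_{J_k}^2.\tag{5}$$
Under Assumptions 1–3, conditionally on the data, $\mathbb E\langle a_{J_k},v\rangle^2\ge\|v\|^2/\kappa^2$ for $k\ge N$ and fixed $v$. Hence, for $k\ge N-1$,
$$\mathbb E[\|\epsilon_{k+l}\|^2\mid\text{past up to }k]\le(1-\kappa^{-2})^l\|\epsilon_k\|^2+\kappa^2\delta^2.\tag{6}$$

**Lemma 6.** Let Assumptions 1, 2 and 4 hold, and suppose $\tau\ge t$. If every current candidate satisfies $|\phi_t^\top(\hat w_i-w_i)|<(R-1)\delta\|\phi_t\|$, then $\tau>t$.

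Our main tool says that the cost of replay is controlled by the *expected* number of uses of a sample.

**Lemma 7 (Replay).** In (2), let $\epsilon_0=0$ and let the $a_j$ be arbitrary deterministic unit vectors. Let all the $\omega_j$ and $J_s$ be independent, with $\mathbb E\omega_j=0$ and $|\omega_j|\le\delta$. Suppose $\sum_sP(J_s=j)\le\mu$ for every $j$, where $\mu\ge1$. Then, for every $k$ and $v$,
$$\mathbb E\exp\langle v,\epsilon_k\rangle\le\exp\big((1+\tfrac52\mu)\delta^2\|v\|^2\big).$$

### 5.2 Partial Convergence Results

**Theorem 8 (FIR Noise Floor).** Consider an FIR model under Assumptions 1–3. Let $\tilde\epsilon_k$ solve (2) with the same noise and draws as $\epsilon_k$, starting from zero. For $k\ge2N-2$,
$$\frac{e^{-2\rho}}4\Big[1-(1-\kappa^{-2})^{k-2N+2}\Big]\frac{\sigma^2}{\phi_{\max}^2}I\ \preceq\ \mathbb E\,\tilde\epsilon_k\tilde\epsilon_k^\top\ \preceq\ 12\rho\frac{\sigma^2}{\phi_{\min}^2}I,$$
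and
$$0\le\mathbb E\|\epsilon_k\|^2-\mathbb E\|\tilde\epsilon_k\|^2\le(1-\kappa^{-2})^{k-N+1}\|\epsilon_0\|^2.$$
The upper covariance bound does not need Assumption 3.

The limiting upper and lower bounds thus differ by a factor depending only on $\rho$.

### 5.3 Local Convergence Results

**Theorem 9 (Guarantees).** Under Assumptions 1, 2 and 4, we always have $\tau>R^2/2$. Moreover:

(i) For an FIR model, with no excitation assumption,
$$P(\tau\le T)\le2mT\exp\Big(-\frac{R^2}{96\rho}\Big).$$

(ii) For any model satisfying Assumption 3 and $R^2\ge32\max(\kappa^2,N)$,
$$P(\tau\le T)\le2T\exp\Big(-\frac{R^2}{10\rho N}\Big).$$

The next two theorems show that both exponents, and the requirement $R\gtrsim\kappa$, are optimal up to constants. They hold for all tuning parameters.

**Theorem 10 (FIR Lower Bound).** For even $N$ and all $R\ge R_0(N)$, Example A satisfies Assumptions 1–3 with $\rho=1$ and $s_{\max}/s_{\min}\le1+1/R$. It has $\mathbb E\tau\le e^{CR^2}$. In particular, $\tau<\infty$ almost surely.

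**Theorem 11 (Autoregressive Lower Bounds).** Fix an even $N$ and let $\sigma\to0$. Examples B and C have stable subsystems and satisfy Assumptions 1–3 with $\rho=25$. The ratio $R$ is an absolute constant times $1/\sigma$.

(i) Example B has $\kappa\le CR$ and $P(\tau\le CR^2)\to1$. For small $\sigma$, its oracle run satisfies $\mathbb E\|\epsilon_{T-1}\|^2\ge c\kappa^2\delta^2$.

(ii) For $N\ge4$, Example C has $\kappa^2\le CN$ and $P(\tau\le e^{CR^2/N})\to1$.

Part (i) also shows that the last term of (6) is attained, so Theorem 8 cannot extend to autoregressive models.

## 6 Discussions and Extensions

### 6.1 Consequences for the Original Theorem

In Examples A and B, the signal-to-noise ratio varies by a factor of at most $\sqrt\rho\le\kappa$. They therefore satisfy Assumption 13 of [4], yet both violate (3).

Returning to every-subset excitation on a finite horizon does not help. Take Example B with $N=2$, and perturb the inputs by generic amounts of size $O(\sigma^2)$. For $s\ne t$ and each noise pattern, $\det(\phi_s,\phi_t)$ is a nonzero polynomial in the inputs. There are finitely many pairs and patterns, so every-subset excitation holds with some $s_{\min}>0$. The perturbation is absorbed by the error terms in Appendix D. Thus failure still has probability tending to one, while the right side of (3) tends to zero.

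### 6.2 Other Updates

Lemma 7 allows any independent draws, so it also covers FIR models with the forgetting factor proposed in [4].

Our lower bounds concern the update rule of [4]. The set-membership update of [5] projects onto the slab $|y-w^\top\phi|\le n_{\max}$ instead. It never increases the error under correct labels, so it avoids these failures.

## 7 Conclusions

For regressors of comparable norm, the condition number can be removed from the FIR noise floor and from the FIR assignment guarantee. With autoregression it is necessary in both. In neither case does window excitation guarantee correct assignments forever. Some questions remain:

- Example B has $\sigma\asymp1/\kappa$. Is the autoregressive noise floor smaller when $\sigma\ll1/\kappa$ and the coefficients are bounded?
- What is the optimal exponent when $N\gg\kappa^2$?
- Our examples use a candidate that has received no data. How much does the penalty in (1) delay failure once every candidate has a small error bound?

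## References

[1] L. Bako, K. Boukharouba, E. Duviella and S. Lecoeuche. A recursive identification algorithm for switched linear/affine models. *Nonlinear Analysis: Hybrid Systems*, 2011.

[2] E. H. Bergou, S. Boucherouite, A. Dutta, X. Li and A. Ma. Where have all the Kaczmarz iterates gone? arXiv:2510.08563, 2025.

[3] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu. Least squares regression with Markovian data: fundamental limits and algorithms. arXiv:2006.08916, 2020.

[4] Z. Du, N. Ozay and L. Balzano. A robust algorithm for online switched system identification. arXiv:1805.01111, 2018.

[5] S. Gollamudi, S. Nagaraj, S. Kapoor and Y.-F. Huang. Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size. *IEEE Signal Processing Letters*, 1998.

[6] A. Goudjil, M. Pouliquen, E. Pigeon and O. Gehan. Convergence analysis of a real-time identification algorithm for switched linear systems with bounded noise. *IEEE CDC*, 2016.

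[7] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

[8] B. Hassibi, A. H. Sayed and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 1996.

[9] P. Jain, S. Kowshik, D. Nagaraj and P. Netrapalli. Streaming linear system identification with reverse experience replay. *NeurIPS*, 2021.

[10] Y. Liu, Z. Liu and L. Guo. Global convergence of online identification for mixed linear regression. arXiv:2311.18506, 2023.

[11] D. Needell. Randomized Kaczmarz solver for noisy linear systems. *BIT Numerical Mathematics*, 2010.

[12] W. A. Sethares, D. A. Lawrence, C. R. Johnson and R. R. Bitmead. Parameter drift in LMS adaptive filters. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1986.

[13] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Analysis and Applications*, 2009.

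[14] R. Vidal. Recursive identification of switched ARX systems. *Automatica*, 2008.

[15] C. Wang, A. Agaskar and Y. M. Lu. Randomized Kaczmarz algorithm for inconsistent linear systems: an exact MSE analysis. arXiv:1502.00190, 2015.

## A Proofs for Preliminary Results in Section 5.1

### A.1 Proof for Lemma 5

The two terms in (2) are orthogonal, which gives (5). Let $M=\sum\phi\phi^\top$ over the current window. Then
$$\mathbb E\langle a_{J_k},v\rangle^2=\frac{v^\top Mv}{\operatorname{tr}M}\ge\frac{\|v\|^2}{\kappa^2}.$$
Insert this in (5) and iterate to obtain (6). ∎

### A.2 Proof for Lemma 6

The correct candidate $i$ has $r_i<R\delta$. Every other candidate has residual greater than $\psi/\phi_{\max}-R\delta=R\delta$. Also $r_i\le\|\hat w_i-w_i\|+\delta$, so Assumption 4 makes the penalty factor of candidate $i$ equal to one. All other penalty factors are at least one. ∎

### A.3 Proof for Lemma 7

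By scaling, take $\delta=1$. Run the projections backward from $v_k=v$, defining
$$g_s=\langle a_{J_s},v_s\rangle,\qquad v_{s-1}=v_s-g_sa_{J_s},\qquad G_{j,s}=\sum_{s<r\le k,\ J_r=j}g_r.$$
Then $\|v_{s-1}\|^2=\|v_s\|^2-g_s^2$, and (2) gives
$$\langle v,\epsilon_k\rangle=\sum_jG_{j,0}\,\omega_j.\tag{7}$$
Let $h=\log\cosh$. By convexity, $\mathbb Ee^{G\omega_j}\le\cosh G$ for fixed $G$. It therefore suffices to bound $\mathbb E\exp\sum_jh(G_{j,0})$.

Put $p_{s,j}=P(J_s=j)$ and $D=1+5\mu/2$. We weight each sample by its expected number of remaining uses in backward time:
$$W_{j,s}=1+\frac1\mu\sum_{r\le s}p_{r,j}\in[1,2],\qquad V_s=\sum_jW_{j,s}h(G_{j,s})+D\|v_s\|^2.$$
Condition on $J_{s+1},\dots,J_k$. This fixes $V_s$ and $S=\mu^{-1}\sum_jp_{s,j}h(G_{j,s})$. Write $G=G_{J_s,s}$. Since $h'=\tanh$ and $h''\le1$,
$$V_{s-1}-V_s\le-S+2|g_s\tanh G|-(D-1)g_s^2\le-S+\frac{2}{5\mu}\tanh^2G.$$
We have $e^{2x/5}\le1+x/2$ on $[0,1]$. Also $\tanh^2G\le2h(G)$, by $1-x\le-\log x$ at $x=\cosh^{-2}G$. Averaging over $J_s$ gives
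$$\mathbb E[e^{V_{s-1}-V_s}\mid J_{s+1},\dots,J_k]\le e^{-S}(1+S)\le1.$$
Hence $\mathbb Ee^{V_0}\le e^{V_k}=e^{D\|v\|^2}$. Since $V_0\ge\sum_jh(G_{j,0})$, the lemma follows. ∎

## B Proof for Partial Convergence in Section 5.2

We prove Theorem 8 using the notation of A.3. In an FIR model, the regressors and draw probabilities are deterministic. A sample lies in at most $N$ windows, and in each it has probability at most $\rho/(\rho+N-1)\le\rho/N$. It has at most one forced use during the first $N-1$ updates. Lemma 7 therefore applies with $\mu=1+\rho$ and gives
$$\mathbb E\exp\langle v,\tilde\epsilon_k\rangle\le\exp(6\rho\delta^2\|v\|^2).\tag{8}$$

*Upper bound.* Apply Lemma 7 with the same draws and with independent random signs in place of the $\omega_j$. Comparing second-order terms at $v=0$ gives $\mathbb E\sum_jG_{j,0}^2\le12\rho\|v\|^2$. For the actual noise, (7) yields
$$\mathbb E\langle v,\tilde\epsilon_k\rangle^2=\sum_j\frac{\sigma^2}{\|\phi_j\|^2}\,\mathbb EG_{j,0}^2.\tag{9}$$
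This proves the upper bound.

*Lower bound.* Fix $j\ge N$, so that sample $j$ has no forced use. Then
$$\prod_s(1-p_{s,j})\ge\Big(1+\frac\rho{N-1}\Big)^{-N}\ge e^{-2\rho}.$$
Split according to the earliest use of $j$. Since $G_{j,s-1}$ depends only on $J_s,\dots,J_k$,
$$\mathbb EG_{j,0}^2=\sum_s\mathbb E[\mathbf 1_{J_s=j}G_{j,s-1}^2]\prod_{r<s}(1-p_{r,j})\ge e^{-2\rho}\,\mathbb E\sum_{s:J_s=j}G_{j,s-1}^2.$$
The $g_s$ with $J_s=j$ are the successive differences of these partial sums, starting from zero. Therefore $\sum_{s:J_s=j}g_s^2\le4\sum_{s:J_s=j}G_{j,s-1}^2$. Every draw at a step $s\ge2N-1$ has $J_s\ge N$. Summing over $j$ gives
$$\mathbb E\sum_jG_{j,0}^2\ge\frac{e^{-2\rho}}4\big(\|v\|^2-\mathbb E\|v_{2N-2}\|^2\big).$$
By Lemma 5, each of these backward steps multiplies $\mathbb E\|v_s\|^2$ by at most $1-\kappa^{-2}$. Now use (9).

*Initial error.* The difference $\epsilon_k-\tilde\epsilon_k$ is the noiseless iterate started at $\epsilon_0$. It depends only on the draws, so it is uncorrelated with $\tilde\epsilon_k$. Its mean square is bounded by (6) with zero noise. ∎

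## C Proofs for Local Convergence in Section 5.3

### C.1 Proof for Theorem 9

Put $X_k=\|\epsilon_k\|^2/\delta^2$. By Lemma 6, a misassignment requires some candidate to reach $X_k\ge(R-1)^2\ge9R^2/16$. By (5), $X_k\le R^2/16+k$. Hence $\tau>R^2/2$.

(i) The noiseless part of each error has norm at most $R\delta/4$. A first misassignment at time $t$ therefore requires $|\langle\phi_t/\|\phi_t\|,\tilde\epsilon\rangle|\ge R\delta/2$ for some oracle candidate. By (8) and the Chernoff bound, each such event has probability at most $2e^{-R^2/(96\rho)}$. Sum over candidates and times.

(ii) We use an exponential drift argument in the style of [7], conditioning on the data. Each sample in a window has probability at least $p=1/(\rho N)$. Set $\lambda=p/4$ and $Z=\langle a_{J_k},\epsilon_{k-1}\rangle^2/\delta^2$.

Suppose $k\ge N$ and $X_{k-1}\ge4\kappa^2$. If some sample in the window gives $\lambda Z\ge1$, then $\mathbb E\min(1,\lambda Z)\ge p$. Otherwise this expectation equals $\lambda\mathbb EZ$, which is at least $p$ by Lemma 5. Since $1-e^{-x}\ge\frac12\min(1,x)$, identity (5) gives
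$$\mathbb E[e^{\lambda X_k}\mid\text{past}]\le e^{\lambda X_{k-1}}e^{p/4}(1-p/2)\le e^{\lambda X_{k-1}}.$$

Let $x_0=5R^2/32$. If $X_{k-1}<4\kappa^2$, or if $k<N$, then $X_k\le x_0$. Suppose the candidate makes $T'\ge1$ random updates by time $T$. Then
$$e^{\lambda X_{N-1+l}}+(T'-l)e^{\lambda x_0},\qquad 0\le l\le T',$$
is a nonnegative supermartingale. By the maximal inequality, the probability of reaching $9R^2/16$ is at most
$$(1+T')e^{-13\lambda R^2/32}\le2T'e^{-R^2/(10\rho N)}.$$
The values $T'$ sum to at most $T$ over the candidates. ∎

### C.2 Proof for Theorem 10

The regressors have equal norms, and the separation is at least $\psi$. Each consecutive pair has singular values in $[1-\theta,1+\theta]$. A window consists of $N/2$ such pairs, which proves the conditioning claim.

Let $M=\lceil\theta^{-2}\rceil$. Consider the block $t_0+1,\dots,t_0+4M$, where $t_0\ge N$ is a multiple of $4$. For a sign $\varsigma$ determined by the past, prescribe the following:

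- The noise is $-\varsigma\sigma$ at times $1$ modulo $4$, and $\varsigma\sigma$ at times $3$ modulo $4$.
- Draws at times $1,2$ modulo $4$ select a sample of the block with index $1$ modulo $4$.
- The other draws select a sample of the block with index $3$ modulo $4$.

Each of the first $N$ draws complies with probability at least $1/N$, and each later draw with probability at least $1/4$. The event thus has conditional probability at least $N^{-N}8^{-4M}$.

On this event, the error is projected alternately onto two lines that meet at $\varsigma\epsilon^*$, where $\epsilon^*=(0,\sigma/\theta)$. Hence
$$\epsilon_{t_0+4M-1}=\Pi\epsilon_{t_0}+\varsigma(I-\Pi)\epsilon^*,\qquad\|\Pi\|\le\Big(\frac{1-\theta^2}{1+\theta^2}\Big)^{2M-1}\le e^{-2},$$
for a fixed matrix $\Pi$. The next regressor is $\phi=(-\theta,1)$, and
$$\phi^\top(I-\Pi)\epsilon^*\ge0.8\,\sigma/\theta=3.2R\sigma.$$
Choose $\varsigma$ so that $\varsigma\,\phi^\top\Pi\epsilon_{t_0}\ge0$. The unnormalized residual of candidate 1 is then at least $(3.2R-1)\sigma$. That of candidate 2 is at most $(2R+1)\sigma$. For $R\ge2$, this forces $\tau\le t_0+4M$.

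Repeating over consecutive blocks gives $\mathbb E\tau\le N+4+4MN^N8^{4M}$. This is at most $e^{CR^2}$ for $R\ge R_0(N)$. ∎

## D Proof for Theorem 11

Throughout, $\sigma\to0$ and implicit constants may depend on $L$. The constants $c_0,c_1,C_1$ are absolute.

### D.1 Checking the Assumptions

By (4), we may take $\phi_{\min}=2/5$, $\phi_{\max}=2$, $s_{\max}=3$ and $\psi=\Delta/3$. Thus $\rho=25$, $\delta=5\sigma/2$ and $R=\psi/(10\sigma)$.

Subsystem 1 is stable. The autoregressive polynomial of subsystem 2 is $p(z)=1+\Delta(z+\dots+z^{L-1})+\Delta z^L/2$. We can write $(1-z)p(z)=1-\sum_{l\ge1}\pi_lz^l$, where $\pi_l\ge0$, $\sum\pi_l=1$ and $\pi_1>0$. In the closed unit disc this vanishes only at $z=1$. Since $p(1)>0$, subsystem 2 is stable.

In Example C, each window matrix $\sum\phi\phi^\top$ has eigenvalues within $O(\sigma)$ of $\{1,5/2,4\}$. We take $s_{\min}=1/2$, which gives $\kappa^2=1+36L$.

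In Example B, let $q=(b_L-b_0)/\sqrt2$. Consider a window $\Phi$ that ends before $T$, and a unit vector $v$ whose component orthogonal to $q$ is $\xi$. By (4), $\|\Phi^\top v\|\ge\|\xi\|-O(\sigma)$. This exceeds $d$ if $\|\xi\|\ge\sqrt\sigma$.

Otherwise, use the two phase-zero regressors in the window. Their difference has norm $O(\sigma)$, and its $q$-component has magnitude at least $(4d-2\sigma)/\sqrt2\ge\sqrt2d$. Hence $\|\Phi^\top v\|\ge d-o(\sigma)$. The last window contains, up to $O(\sigma)$, the basis $b_0+b_L,b_1,\dots,b_L$. We can therefore take $s_{\min}=d/2$, which gives $\kappa^2=1+36/\sigma^2$.

### D.2 The Drift

We treat the two examples together, with the following notation.

- In B, all phases are *eligible*. Keep $q$ as above. Put $f_0=(b_0+b_L)/\sqrt2$ and $f_k=b_k$ for $0<k<L$. Let $\gamma_t=\sqrt2$ at phase zero and $\gamma_t=1$ otherwise.
- In C, the nonzero phases are eligible. Put $q=b_L$, $f_k=b_k$ and $\gamma_{jL+k}=1+(-1)^j/2$.

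For an eligible sample $t$ of phase $k$, define
$$\bar\phi_t=\phi_t/\gamma_t=f_k+O(\sigma),\qquad\bar n_t=n_t/\gamma_t,\qquad x_t=\langle\bar\phi_t,q\rangle=O(\sigma).$$
The vector $\bar\phi_t$ lies in the span of the orthonormal family formed by $q$ and the eligible $f_k$. By (4), $x_t$ equals $\langle b_L,q\rangle n_{t-L}/\gamma_t$ plus a deterministic term.

An *ideal draw* selects an eligible sample $j$ of the window with probability proportional to $\gamma_j^2$, independently of the noise. Write $\eta_t=\langle q,\epsilon_t\rangle$.

**Lemma 12.** There is an absolute $c_0\in(0,1)$ with the following property. Condition on the past up to $t_0\ge N-1$, and suppose $\|\epsilon_{t_0}\|=O(\sigma)$. Let $t_1-t_0\in[\sigma^{-2},2\sigma^{-2}]$. On $(t_0,t_1]$, run the oracle on the regressors (4), with actual draws in B and ideal draws in C. Then, with probability $1-o(1)$,
$$\eta_{t_1}\le-c_0+o(1),\qquad\langle f_k,\epsilon_{t_1}\rangle=O(\sigma)\ \text{ for all eligible }k.$$

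**Proof.** Let $\ell=\lceil\sigma^{-1/2}\rceil$. At each step, every eligible phase has probability at least $1/(3L)$. With probability $1-o(1)$, each is therefore drawn in every $\ell$ consecutive steps. Steps 1 and 2 work on this event. By (5), $\|\epsilon_t\|=O(1)$ throughout.

*Step 1: the $f_k$-coordinates stay small.* Write $\epsilon_t-\epsilon_{t-1}=\lambda_t\bar\phi_{J_t}$, and let $Z$ be the maximum of $|\langle f_k,\epsilon_t\rangle|$ over eligible $k$ and $t_0\le t\le t_1$. Then $|\lambda_t|=O(Z+\sigma)$. The $f_k$-coordinate is $O(\sigma)$ initially, and immediately after any draw of phase $k$. A draw of another phase changes it by $O(\sigma|\lambda_t|)$. Thus
$$Z\le O(\sigma)+O(\ell\sigma)(Z+\sigma).$$
It follows that $Z=O(\sigma)$, $\lambda_t=O(\sigma)$ and $\eta_t-\eta_{t-1}=O(\sigma^2)$.

*Step 2: a scalar recursion.* Let $t\ge t_0+2\ell$ and $j=J_t$. Let $i$ be the sample chosen at the latest earlier draw of the same phase. That draw enforced $\langle\bar\phi_i,\epsilon\rangle=\bar n_i$. Regressors of different eligible phases have inner product $O(\sigma)$, so Step 1 gives
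$$\langle\bar\phi_i,\epsilon_{t-1}\rangle=\bar n_i+O(\ell\sigma^2),\qquad\langle\bar\phi_j-\bar\phi_i,\epsilon_{t-1}\rangle=(x_j-x_i)\eta_{t-1}+O(\sigma^2).$$
Since $\lambda_t=(\bar n_j-\langle\bar\phi_j,\epsilon_{t-1}\rangle)/\|\bar\phi_j\|^2$ and $\eta_t-\eta_{t-1}=\lambda_tx_j$, we obtain
$$\eta_t-\eta_{t-1}\le B_t+A_t|\eta_{t-1}|+O(\sigma^{5/2}),\tag{10}$$
where
$$B_t=x_j(\bar n_j-\bar n_i),\qquad A_t=|x_j(x_j-x_i)|.$$
Set $A_t=B_t=0$ if the phase of $j$ was not drawn in the preceding $\ell$ steps. Both variables are always $O(\sigma^2)$.

*Step 3: the means.* In B, the actual and ideal draw probabilities differ by $O(\sigma)$. The last $\ell+1$ draws can thus be coupled to ideal ones with failure probability $O(\ell\sigma)$. This changes $\mathbb EA_t$ and $\mathbb EB_t$ by $o(\sigma^2)$, so we compute with ideal draws in both examples. Independence of the noise gives
$$\mathbb E[B_t\mid\text{draws}]=-\frac{\langle b_L,q\rangle\sigma^2}{\gamma_i\gamma_j}\,\mathbf 1_{i=j-L}.$$

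Under ideal draws, each eligible phase has probability at least $1/(2L)$. Each of its two samples receives at least a tenth of that probability. Thus $j>t-L$ with probability at least $1/10$. For such $j$, sample $j-L$ lies in all of the preceding $L$ windows. Its phase is drawn in those steps with probability at least $1-e^{-1/2}$. The last such draw selects $j-L$ with conditional probability at least $1/10$. Hence $P(i=j-L)\ge1/300$, and
$$\mathbb EB_t\le-c_1\sigma^2$$
for an absolute $c_1\in(0,1)$.

At nonzero phases, $A_t\le8\sigma^2$. In B, phase zero has probability $2/(L+1)$ and gives $A_t\le5L\sigma^2$. Therefore $\mathbb EA_t\le C_1\sigma^2$ with $C_1=20$.

*Step 4: concentration.* Generate the draws from independent uniform variables. Once $\ell\ge3L$, the pair $(A_t,B_t)$ depends only on the noise and uniform variables with indices in $(t-2\ell,t]$. Split the times into $2\ell$ residue classes and apply Hoeffding's inequality to each. On any fixed interval, the sums of $A_t$ and of $B_t$ are within $\sqrt\sigma$ of their means, except with probability $O(\ell)e^{-\Omega(\sigma^{-1/2})}$. A union bound covers all $O(\sigma^{-4})$ intervals.

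Put $c_0=c_1/(2C_1)$. The first $2\ell$ steps move $\eta$ by $o(1)$. Summing (10), we find that with probability $1-o(1)$,
$$\eta_t-\eta_s\le-\tfrac12c_1\sigma^2(t-s)+o(1)\tag{11}$$
whenever $|\eta_r|\le c_0$ for all $s\le r<t$.

The process starts at $o(1)$, so by (11) it cannot leave $[-c_0,c_0]$ upward. Since $c_1/2>c_0$, it leaves downward within $\sigma^{-2}$ steps. Its increments are $o(1)$, so (11) also prevents it from later exceeding $-c_0+o(1)$. ∎

The oracle run of candidate 1 does not depend on $w_2$. We may therefore fix $\Delta=c_0/4$.

### D.3 Proof for Part (i)

By (5), $\|\epsilon_{N-1}\|=O(\sigma)$. Apply Lemma 12 with $t_0=N-1$ and $t_1=T-1$. Since $\kappa\delta$ is bounded by an absolute constant,
$$\mathbb E\|\epsilon_{T-1}\|^2\ge c_0^2/2\ge c\kappa^2\delta^2.$$
The last regressor is $\phi_T=(q+f_0)/\sqrt2+O(\sigma)$. With probability $1-o(1)$, the unnormalized residual of candidate 1 is at least $c_0/\sqrt2-o(1)$. That of candidate 2 is $\Delta/2+o(1)$, which is smaller. Hence $\tau\le T\le CR^2$. ∎

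### D.4 Proof for Part (ii)

Let $H=\exp(17/(N\sigma^2))$. By (5), $\|\epsilon_t\|^2\le H\delta^2$ for $t\le H$. Divide the times from $N$ to $H$ into blocks of length $O(\sigma^{-2})$, each with two parts.

The first part has $\lceil\kappa^2\log H\rceil$ steps. By (6) and Markov's inequality, it ends with $\|\epsilon\|^2\le2(1+\kappa^2)\delta^2=O(\sigma^2)$ with conditional probability at least $1/2$.

The second part has between $\sigma^{-2}$ and $2\sigma^{-2}$ steps, and ends just before a phase-zero time. Under ideal draws, Lemma 12 applies. The $b_0$-coordinate of the error also stays $O(\sigma)$, because no eligible regressor has a $b_0$-component. At the next time, with probability $1-o(1)$, candidate 1 has unnormalized residual at least $c_0/2-o(1)$. Candidate 2 has residual $\Delta+o(1)$, so $r_1>r_2$.

For every noise realization, the actual probability of drawing a given eligible sample is its ideal probability multiplied by
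$$\frac{L-1}{L+1}\big(1+O(\sigma)\big)\ge e^{-4/L}.$$
Thus each block produces $r_1>r_2$ in the oracle run with conditional probability at least $\frac14e^{-16/(N\sigma^2)}$. There are $\Omega(\sigma^2H)$ blocks, so
$$P(\tau>H)\le\exp\big(-\Omega(\sigma^2e^{1/(N\sigma^2)})\big)\to0.$$
Finally, $H\le e^{CR^2/N}$ because $R\sigma$ is an absolute constant. ∎
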